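\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Oscillator-Based Associative Memory Beyond the Honeycomb:\\
Higher Capacity Without Phase Cohesiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of identical Kuramoto oscillators can store one pattern in each of
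its stable phase-locked configurations. The honeycomb networks of Ogranovich
et al.\ have up to $3^{(n-1)/4}\approx 1.316^{n-1}$ such configurations on $n$
nodes. We raise this growth rate within the same model. We construct graphs
with unit weights, $n=3m+O(\sqrt m)$ nodes and $O(n)$ edges that have exactly
$2\cdot 4^m+1$ exponentially stable configurations, all other equilibria being
unstable. Their growth rate is $4^{1/3}\approx 1.587$. With unequal positive
weights we reach every rate below $\sqrt3\approx1.732$, which asymptotically
doubles the information stored per oscillator by the best honeycomb. In both
constructions the stored patterns have basins of attraction whose radius is
bounded below independently of $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An associative memory recovers a stored pattern from a corrupted copy. In a
dynamical realization the patterns are attractors, and the corrupted copy is
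the initial condition. Such a memory is judged by how many attractors it has
for a given size, and by how much noise each attractor tolerates.

A Hopfield network \cite{Hopfield} of $n$ neurons with Hebbian weights
recalls on the order of $n/\log n$ random patterns exactly \cite{McEliece},
and oscillator networks with Hebbian weights and a second harmonic behave
comparably \cite{Nishikawa}. Far more states are available if the network is
fixed first and the data are then encoded into its attractors. For Kuramoto
oscillators this leads to an extremal question: how many stable phase-locked
configurations can a network of $n$ identical oscillators have?

Taylor \cite{Taylor} obtained exponentially many by attaching rings to a
tree. Guo et al.\ \cite{GuoCDC} and Ogranovich et al.\ \cite{Ogranovich}
proved that a honeycomb, that is, a chain of $m$ cycles of length $n_c$, has
exactly $(2\lceil n_c/4\rceil-1)^m$ stable configurations. The second paper
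also gives a basin radius independent of $m$. The best choice, $n_c=5$, yields
$3^{(n-1)/4}$ configurations, and we know of no larger growth rate in the
literature. Hexagonal arrays fall slightly short of it in the experiments of
\cite{GuoCDC}, where the maximal capacity is left open, and later work on
sequential memory retains the honeycomb \cite{GuoPasqualetti}. These counts,
like the general estimates in \cite{Delabays,Manik,Ferguson,Jafarpour}, rest on
winding numbers of phase-cohesive configurations, in which neighbors differ by
less than $\pi/2$. Stable configurations that are not cohesive are known to
exist \cite{Delabays,Harrington}. So are continua of Lyapunov stable
equilibria \cite{Sclosa}, whose points are not individually attracting. In the
other direction, Baillieul and Byrnes \cite{BaillieulByrnes} bounded the number
of nondegenerate equilibria, up to rotation, by $\binom{2n-2}{n-1}<4^n$.

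In this paper we separate storage from the production of phase differences.
Each cycle of a honeycomb spends its own oscillators on winding around the
circle. We instead build a single rigid twisted ring from $O(\sqrt n)$
oscillators and let all storage cells share it. Links to this ring act on a
cell as external fields, which can be tuned to any accuracy by choosing the
number of links. With suitable fields, a triangle has four stable states.

Our contributions are the following. First, for unit weights we raise the
growth rate from $3^{1/4}$ to $4^{1/3}$. As in
\cite[Theorem~III.1]{Ogranovich}, we count the stable configurations exactly,
describe them, and show that all other equilibria are unstable. Second, we
give an encoding scheme and prove a basin radius independent of the network
size. Third, for positive symmetric weights we reach every rate below
$\sqrt3$, again with such a radius.

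Several of our tools are borrowed. Twisted states on rings are classical
\cite{Wiley}, and replacing nodes by cliques of twins is a device from the
study of dense nonsynchronizing graphs \cite{Canale}. We use the Hessian test
vectors $\cos\theta$ and $\sin\theta$ as in \cite{Ling}, and we adapt the ramp
test vector and the maximum-norm argument of \cite{Ogranovich}.

Section~\ref{sec:prelim} defines the model and the networks.
Section~\ref{sec:main} treats unit weights, Section~\ref{sec:weights} treats
unequal weights, and Section~\ref{sec:conclusion} lists what remains open. All
proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kuramoto Oscillator Networks}
We study $n$ identical oscillators in a rotating frame,
\begin{equation}\label{eq:kuramoto}
 \dot\theta_i=\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,n,
\end{equation}
where $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. The network has \emph{unit weights}
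if every $a_{ij}$ is $0$ or $1$. System \eqref{eq:kuramoto} is the gradient
flow of $U(\theta)=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)$, whose Hessian
satisfies
\begin{equation}\label{eq:hessian}
 v^\T\nabla^2U(\theta)v=\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)(v_i-v_j)^2 .
\end{equation}
The \emph{phase-locked configurations} are the critical points of $U$. Two
configurations are \emph{rotationally equivalent} if they differ by a multiple
of the all-ones vector $\one$.

For a smooth function, a \emph{second-order point} is a critical point with
positive semidefinite Hessian, and a \emph{nondegenerate minimum} is a critical
point with positive definite Hessian. We write $\ip{z}{w}=\re(z\bar w)$ for
$z,w\in\mathbb C$, and $\zeta=e^{2\pi\ii/5}$. The Euclidean norm is
$\|\cdot\|$. Two configurations are \emph{within $r$} of each other if each
phase differs by at most $r$.

\subsection{Anchored Network Topology}
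A \emph{pinned energy} on $k$ nodes is a function of $z_j=e^{\ii\phi_j}$,
$j=1,\dots,k$, of the form
\begin{equation}\label{eq:pinned}
 V=-\sum_{j<l}b_{jl}\ip{z_j}{z_l}-\sum_j\ip{h_j}{z_j},
\end{equation}
with weights $b_{jl}\ge0$ and \emph{fields} $h_j\in\mathbb C$. The model
\eqref{eq:kuramoto} has no fields, and the following graphs serve to produce
them.

\begin{definition}[Cell]\label{def:cell}
A \emph{cell} consists of $k$ nodes, weights $b_{jl}\ge0$ between them, and
integers $\nu_{jg}\ge1$ for $1\le j\le k$ and $g\in\mathbb Z_5$. We put
$\nu=\sum_{j,g}\nu_{jg}$. For $q\in\{-1,0,1\}$, we denote by $V_q$ the pinned
energy with these weights and with fields $h_j=\sum_g\nu_{jg}\zeta^{qg}$.
\end{definition}

\begin{definition}[Anchored graph]\label{def:anchored}
Given a cell, an integer $m\ge1$ and a number $K\ge\nu$, let
$s=\lceil K\sqrt m\,\rceil$. The \emph{anchored graph} $\mc A_m^K$ has three
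parts.
\begin{enumerate}
\item The \emph{ring} consists of five groups $\mc R_g$, $g\in\mathbb Z_5$, of
$s$ nodes each. Two ring nodes are joined by a unit edge if their groups are
equal or cyclically consecutive.
\item There are $m$ disjoint copies of the cell.
\item Node $j$ of each copy is joined to $\nu_{jg}$ distinct nodes of
$\mc R_g$ by unit edges, called \emph{links}. The nodes of $\mc R_g$ receive
these links in turn, in cyclic order.
\end{enumerate}
\end{definition}

This graph is connected and has $n=km+5s$ nodes. For a fixed cell and fixed
$K$, its number of edges and its total weight are $O(m)$. The number of links
at any ring node is at most
\begin{equation}\label{eq:load}
 \lceil\nu m/s\rceil\le\Bigl(\frac{\nu}{K^2}+\frac1K\Bigr)s\le\eta s,
 \qquad \eta:=\frac2K .
\end{equation}
If the nodes of each $\mc R_g$ are held at phase $2\pi qg/5$, every copy of
the cell follows the gradient flow of $V_q$. In our results no node is held
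fixed, and the ring nodes are counted in $n$.

\subsection{Associative Memory via Phase-Locked Configurations}
A \emph{memory} is a phase-locked configuration at which $\nabla^2U$ is
positive definite on $\one^\perp$. Memories are locally exponentially stable
up to rotation, and we count them up to rotational equivalence. At a
phase-locked configuration that is not a second-order point of $U$, the
Jacobian of \eqref{eq:kuramoto} has a positive eigenvalue, so the configuration
is unstable. A family of networks with $N_{\rm eq}$ memories on $n$ nodes has
\emph{growth rate} $\liminf N_{\rm eq}^{1/n}$.

\section{Main Results}\label{sec:main}

\subsection{Exponential Memory Capacity}
Our first theorem concerns the model of \cite{Ogranovich} without change:
identical frequencies, undirected edges and unit weights. Let
$\Psi=\{0,\frac{2\pi}3,\pi,\frac{4\pi}3\}$.

\begin{theorem}[Capacity with unit weights]\label{thm:capacity}
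There are a cell whose graph is a triangle with unit weights, and a constant
$K$, such that the following hold for every $m\ge1$. The network
\eqref{eq:kuramoto} on $\mc A_m^K$ has unit weights,
$n=3m+5\lceil K\sqrt m\,\rceil$ nodes and $O(n)$ edges, and
\begin{enumerate}
\item it has exactly
\begin{equation}\label{eq:capacity}
 N_{\rm eq}=2\cdot4^m+1=2^{\,2n/3-O(\sqrt n)}
\end{equation}
memories;
\item one memory is full synchrony, and the others are indexed by $q=\pm1$ and
$(\psi_1,\dots,\psi_m)\in\Psi^m$. After a rotation, the memory with this index
is within $\pi/20$ of the configuration with phase $2\pi qg/5$ on $\mc R_g$ and
phases $(\psi_p,\psi_p,0)$ on the $p$-th triangle;
\item every other phase-locked configuration is unstable.
\end{enumerate}
\end{theorem}

The proof is in the Appendix, and the mechanism is as follows. A strong field
holds the third node of a triangle near phase $0$. The fields on the other two
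nodes almost cancel its pull, so these two can turn together almost freely.
The remaining potential along this motion is, to leading order, a
trigonometric polynomial of degree four, and it can be given four wells. When
$\psi_p\ne0$, two edges of the triangle carry a phase difference larger than
$\pi/2$, so the memory is not phase-cohesive.

\subsection{Encoding and Decoding Scheme}
Identify $\Psi$ with $\{0,1\}^2$. The nonsynchronized memories then correspond
to the words of $2m+1$ bits.

\smallskip\noindent\textbf{Encoding:} Use the first bit to choose $q=\pm1$ and
the remaining pairs of bits to choose $\psi_1,\dots,\psi_m$. Put $\mc R_g$ at
phase $2\pi qg/5$, and put triangle $p$ at the minimum of $V_q$ near
$(\psi_p,\psi_p,0)$. The network converges from there to the corresponding
memory (Proposition~\ref{prop:assembly}).

\smallskip\noindent\textbf{Decoding:} Round the phase difference between a
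node of $\mc R_1$ and a node of $\mc R_0$ to a multiple of $2\pi/5$, which
gives $q$. Round the difference between the first and third nodes of triangle
$p$ to the nearest point of $\Psi$, which gives $\psi_p$. By
Theorem~\ref{thm:capacity}(ii) each difference is off by at most $\pi/10$,
while the candidate values are at least $\pi/3$ apart.

\subsection{Basin of Attraction Analysis}
We measure robustness in the same way as \cite{Ogranovich}, allowing all
oscillators to be perturbed at once.

\begin{definition}[Basin radius]
A memory $\theta^*$ has \emph{basin radius at least $\rho$} if every solution
of \eqref{eq:kuramoto} with $\max_i|\theta_i(0)-\theta_i^*|<\rho$ converges to
a configuration rotationally equivalent to $\theta^*$.
\end{definition}

\begin{theorem}[Basins of attraction]\label{thm:basin}
The cell and the constant $K$ in Theorem~\ref{thm:capacity} can be chosen so
that, for some $\rho>0$ independent of $m$, every memory of $\mc A_m^K$ has
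basin radius at least $\rho$.
\end{theorem}

The maximum principle used for the honeycomb requires phase cohesiveness, so
we apply it only inside the ring. An energy estimate controls the rotation of
the ring as a whole, and local convexity controls each cell.

\section{Networks with Unequal Weights}\label{sec:weights}
In resistively coupled circuits the weights are conductances, which need not
be equal. This freedom raises the capacity further.

\begin{theorem}[Capacity with positive weights]\label{thm:weights}
For every $\beta\in(1,\sqrt3)$ there are a cell and constants $K$ and $\rho>0$
such that, for all sufficiently large $m$, the network \eqref{eq:kuramoto} on
$\mc A_m^K$ has at least $\beta^n$ memories with basin radius at least $\rho$.
The network has $O(n)$ edges, whose weights belong to a finite set of positive
numbers independent of $m$.
\end{theorem}

The cell is built from layers of pairs of oscillators. As in the triangle, a
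pair becomes multistable by interacting with a partner that yields in one
direction only. We tune the pair to have three states in which it yields in
the perpendicular direction, by the same large amount in all three. It can
then serve as the partner for the next layer, whichever state it is in. Thus
only one layer needs extra nodes as partners, and each pair contributes a
factor close to $3$. Table~\ref{tab:rates} compares the resulting rates.

\begin{table}[t]
\centering
\caption{Growth rates and information stored per oscillator}\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
 & Weights & Growth rate & Bits\\
\midrule
Honeycomb \cite{Ogranovich} & unit & $3^{1/4}\approx1.316$ & $0.396$\\
Theorem~\ref{thm:capacity} & unit & $4^{1/3}\approx1.587$ & $0.667$\\
Theorem~\ref{thm:weights} (limit) & positive & $3^{1/2}\approx1.732$ & $0.792$\\
Upper bound \cite{BaillieulByrnes} & any & $4$ & $2$\\
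\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The honeycomb is not the topology of largest capacity. Sparse Kuramoto
networks with unit weights can store asymptotically $2/3$ of a bit per
oscillator, with a complete list of stable configurations and with basins that
do not shrink as the network grows. Positive weights allow any amount below
$\frac12\log_23$ bits.

The gains are asymptotic. Our cells are finely tuned, and we have not
estimated $K$ or $\rho$. In particular, we do not claim to match the radius
$\pi/10$ of the pentagonal honeycomb. Unlike the honeycomb, our graphs are not
planar, and their ring nodes have degree of order $\sqrt n$. We have not
classified all stable configurations in Theorem~\ref{thm:weights}. Finally, the
optimal growth rate remains unknown. It lies in $[4^{1/3},4]$ for unit weights
and in $[\sqrt3,4]$ for positive weights.

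\begin{thebibliography}{99}
\bibitem{Hopfield} J.~J. Hopfield, ``Neural networks and physical systems with
emergent collective computational abilities,'' \emph{Proc. Natl. Acad. Sci.},
vol.~79, pp.~2554--2558, 1982.

\bibitem{McEliece} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, and S.~S.
Venkatesh, ``The capacity of the Hopfield associative memory,'' \emph{IEEE
Trans. Inf. Theory}, vol.~33, pp.~461--482, 1987.

\bibitem{Nishikawa} T.~Nishikawa, Y.-C. Lai, and F.~C. Hoppensteadt, ``Capacity
of oscillatory associative-memory networks with error-free retrieval,''
\emph{Phys. Rev. Lett.}, vol.~92, 108101, 2004.

\bibitem{Taylor} R.~Taylor, ``There are no non-zero stable fixed points for
dense networks in the homogeneous Kuramoto model,'' arXiv:1109.4451, 2011.

\bibitem{GuoCDC} T.~Guo, A.~Ogranovich, A.~R. Venkatakrishnan, M.~R. Shapiro,
F.~Bullo, and F.~Pasqualetti, ``Oscillatory associative memory with exponential
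capacity,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025,
arXiv:2504.03102.

\bibitem{Ogranovich} A.~Ogranovich, T.~Guo, A.~R. Venkatakrishnan, M.~Shapiro,
F.~Bullo, and F.~Pasqualetti, ``Oscillator-based associative memory with
exponential capacity: Theory, algorithms, and hardware implementation,''
arXiv:2604.01469, 2026.

\bibitem{GuoPasqualetti} T.~Guo and F.~Pasqualetti, ``Programmable sequential
memory in coupled oscillator networks,'' arXiv:2607.18439, 2026.

\bibitem{Delabays} R.~Delabays, T.~Coletta, and P.~Jacquod, ``Multistability of
phase-locking in equal-frequency Kuramoto models on planar graphs,'' \emph{J.
Math. Phys.}, vol.~58, 032703, 2017.

\bibitem{Manik} D.~Manik, M.~Timme, and D.~Witthaut, ``Cycle flows and
multistability in oscillatory networks,'' \emph{Chaos}, vol.~27, 083123, 2017.

\bibitem{Ferguson} T.~Ferguson, ``Topological states in the Kuramoto model,''
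arXiv:1704.02294, 2017.

\bibitem{Jafarpour} S.~Jafarpour, E.~Y. Huang, K.~D. Smith, and F.~Bullo, ``Flow
and elastic networks on the $n$-torus: Geometry, analysis, and computation,''
\emph{SIAM Rev.}, vol.~64, pp.~59--104, 2022.

\bibitem{Harrington} H.~Harrington, H.~Schenck, and M.~Stillman, ``Algebraic
aspects of homogeneous Kuramoto oscillators,'' arXiv:2312.16069, 2023.

\bibitem{Sclosa} D.~Sclosa, ``Kuramoto networks with infinitely many stable
equilibria,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~22, pp.~3267--3283, 2023.

\bibitem{BaillieulByrnes} J.~Baillieul and C.~I. Byrnes, ``Geometric critical
point analysis of lossless power system models,'' \emph{IEEE Trans. Circuits
Syst.}, vol.~29, pp.~724--737, 1982.

\bibitem{Wiley} D.~A. Wiley, S.~H. Strogatz, and M.~Girvan, ``The size of the
sync basin,'' \emph{Chaos}, vol.~16, 015103, 2006.

\bibitem{Canale} E.~A. Canale and P.~Monz\'on, ``Exotic equilibria of Harary
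graphs and a new minimum degree lower bound for synchronization,''
\emph{Chaos}, vol.~25, 023106, 2015.

\bibitem{Ling} S.~Ling, R.~Xu, and A.~S. Bandeira, ``On the landscape of
synchronization networks: A perspective from nonconvex optimization,''
\emph{SIAM J. Optim.}, vol.~29, pp.~1879--1907, 2019.
\end{thebibliography}

\appendix

\subsection{Cells with many minima}
We use three elementary facts throughout.

\smallskip\noindent\textbf{(P) Persistence.} Let $f_\eps\to f$ in $C^2$ on
compact sets. Each nondegenerate minimum of $f$ has a neighborhood in which
$f_\eps$, for small $\eps$, has exactly one critical point. This point is a
nondegenerate minimum and converges to that of $f$. Also, any limit of
second-order points of $f_\eps$ is a second-order point of $f$. Hence, on a
torus, the property of having exactly $T$ second-order points, all
nondegenerate, survives $C^2$-small perturbations.

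\smallskip\noindent\textbf{(E) Elimination.} Let $u(v)$ be a smooth solution of
$\partial_uf(u,v)=0$ along which $\partial_u^2f$ is positive definite. The
Hessian of $f(u(v),v)$ is a Schur complement of that of $f$. Hence $(u(v),v)$
is a second-order point, or a nondegenerate minimum, of $f$ exactly when $v$ is
one of $f(u(v),v)$.

\smallskip\noindent\textbf{(D) Density.} The sums $\sum_g\nu_g\zeta^g$ with
integers $\nu_g\ge1$ are dense in $\mathbb C$. Indeed, they form the ring
$\mathbb Z[\zeta]$, because $\sum_g\zeta^g=0$. This ring contains the lattices
$(\zeta+\bar\zeta)^l(\mathbb Z+\zeta\mathbb Z)$ for all $l\ge1$, and
$0<\zeta+\bar\zeta<1$.

\begin{lemma}[A triangle with four minima]\label{lem:triangle}
Consider \eqref{eq:pinned} with $k=3$, all weights equal to $1$, and
\begin{gather*}
 h_1=\bar h_2=-1+\tfrac94\eps^4+\ii c,\qquad h_3=\eps^{-2},\\
 c=2\eps+\tfrac94\eps^3 .
\end{gather*}
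For all small $\eps>0$ this energy has exactly four second-order points, and
all are nondegenerate minima. As $\eps\to0$ they converge to $(\psi,\psi,0)$,
$\psi\in\Psi$.
\end{lemma}

\begin{proof}
Write $Z=z_1+z_2=X+\ii Y$. The third node enters only through
$-\ip{z_3}{\eps^{-2}+Z}$. So at a second-order point $z_3$ is the unit vector
along $\eps^{-2}+Z$, and $\phi_3=O(\eps^2)$. We eliminate $\phi_3$ by (E) and use
\[
 |\eps^{-2}+Z|=\eps^{-2}+X+\tfrac12\eps^2Y^2-\tfrac12\eps^4XY^2+O(\eps^6).
\]
Up to a constant, the reduced energy is
\begin{align*}
 f={}&1-\ip{z_1}{z_2}-c\im(z_1-z_2)-\tfrac12\eps^2Y^2\\
 &+\eps^4\bigl(\tfrac12XY^2-\tfrac94X\bigr)+O(\eps^6).
\end{align*}
It is analytic in $(\phi_1,\phi_2,\eps)$ near $\eps=0$, where it equals
$1-\cos(\phi_1-\phi_2)$. By (P), its second-order points approach the circle
$\phi_1=\phi_2$. Near this circle we use the coordinates
$\phi_{1,2}=\psi\pm\arcsin\sigma$ with $|\sigma|\le\frac12$, and we put
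$x=\cos\psi$. Then $Z=2\sqrt{1-\sigma^2}\,e^{\ii\psi}$ and
$\im(z_1-z_2)=2\sigma x$, so
\begin{align*}
 f={}&2\sigma^2-2c\sigma x-2\eps^2(1-\sigma^2)(1-x^2)\\
 &+\eps^4\bigl(4x(1-x^2)-\tfrac92x\bigr)+O(\eps^4\sigma^2+\eps^6).
\end{align*}
We have $\partial_\sigma^2f=4+O(\eps^2)$, and $\partial_\sigma f=O(\eps^3)$ at
$\sigma=\eps x$. Thus $\partial_\sigma f$ has a unique zero
$\sigma=\eps x+O(\eps^3)$, which is analytic in $(\psi,\eps)$. The value of $f$
there differs by $O(\eps^6)$ from its value at $\sigma=\eps x$. Eliminating
$\sigma$ therefore leaves
\begin{gather*}
 -2\eps^2+\eps^4P(\cos\psi)+O(\eps^6),\\
 P(x)=-2x^4-4x^3-\tfrac52x^2-\tfrac12x .
\end{gather*}
By analyticity the remainder is $O(\eps^6)$ in $C^2$.

By (P) it remains to find the second-order points of $G(\psi)=P(\cos\psi)$. We
have
\[
 P'(x)=-\tfrac12(2x+1)(8x^2+8x+1).
\]
At the root $-\frac12$ we have $P''=1$, and at the roots
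$-\frac12\pm\frac{\sqrt2}4\in(-1,0)$ we have $P''=-2$. The critical points of
$G$ are $0$, $\pi$ and the six angles whose cosine is one of these roots. From
$G''=P''\sin^2\psi-P'\cos\psi$ we obtain
\[
 G''(0)=\tfrac{51}2,\qquad G''(\pi)=\tfrac12,\qquad
 G''(\pm\tfrac{2\pi}3)=\tfrac34,
\]
and $G''<0$ at the other four critical points.
\end{proof}

The next two lemmas are needed only for Theorem~\ref{thm:weights}. Let
$\mc T=\{(1,1),(1,-1),(-1,-1)\}$.

\begin{lemma}[Three states with equal response]\label{lem:pair}
Let $0<\tau<\frac12$, $c=(1+\sqrt5)(1-\tau)$ and $a=c/2-\tau>0$. For
$|w|=|w'|=1$ put
\[
 \Gamma=-a\ip{w}{w'}-c\im(w-w')-\tfrac12\bigl(\im(w+w')\bigr)^2 .
\]
For each $(t,t')\in\mc T$, the point $(\ii t,\ii t')$ is a nondegenerate minimum
of $\Gamma$. Its Hessian $H$ in the coordinates $(\re w,\re w')$ satisfies
$\one^\T H^{-1}\one=1/\tau$.
\end{lemma}

\begin{proof}
Substitute $w=\xi+\ii t\sqrt{1-\xi^2}$, and likewise for $w'$. There are no
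linear terms, and
\[
 H=\begin{pmatrix}\lambda&-a\\-a&\lambda'\end{pmatrix},\qquad
 \begin{aligned}\lambda&=1+(1+a)tt'+ct,\\ \lambda'&=1+(1+a)tt'-ct'.\end{aligned}
\]
The parameters satisfy $c^2=4(1+a)(1-\tau)$ and $c-2a=2\tau$. If $t=t'$, then
$\lambda+\lambda'+2a=4(1+a)$ and $\det H=4(1+a)-c^2=4(1+a)\tau$. If
$(t,t')=(1,-1)$, then $\lambda+\lambda'+2a=2c$ and $\det H=c(c-2a)=2c\tau$. In
both cases the trace and determinant are positive, and
$\one^\T H^{-1}\one=(\lambda+\lambda'+2a)/\det H=1/\tau$.
\end{proof}

\begin{lemma}[Layered cells]\label{lem:layers}
For every even $d\ge2$ and every $L\ge1$ there is a pinned energy on $(2L+1)d$
nodes with at least $(3^d/(d+1))^L$ nondegenerate minima.
\end{lemma}

\begin{proof}
Call a word $((t_l,t_l'))_{l=1}^d\in\mc T^d$ \emph{balanced} if
$\sum_l(t_l+t_l')=0$, and let $T_d$ be the number of balanced words. Let $N_j$
count the words of length $d/2$ with sum $2j$, for $|j|\le d/2$. Since
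$N_j=N_{-j}$, the Cauchy--Schwarz inequality gives
$T_d=\sum_jN_j^2\ge3^d/(d+1)$.

An \emph{augmented energy} on $k$ nodes is a function
\[
 \Phi(z)=V(z)-\tfrac12\|Bx\|^2,\qquad z=x+\ii y,
\]
where $V$ is a pinned energy and $B$ is a $d\times k$ matrix with nonnegative
entries. Rotating all phases and fields by $\pi/2$ shows that $By$ may be used
in place of $Bx$.

\emph{Step 1: adding a layer.} Suppose that $\Phi$ has at least $T$
nondegenerate minima. We construct an augmented energy on $k+2d$ nodes with at
least $T_dT$ of them. Let $J=\one\one^\T$ be the $d\times d$ all-ones matrix.
By (P) we can fix $\tau\in(0,\frac12)$ so small that
\[
 \Phi_\tau=\Phi-\tfrac\tau2\|(J-I)By\|^2
\]
has at least $T$ nondegenerate minima. Take $a$, $c$ and $\Gamma$ from
Lemma~\ref{lem:pair}. Introduce new nodes $w_l,w_l'$ for $l=1,\dots,d$, write
$w_l+w_l'=X_l+\ii Y_l$, and for $\eps>0$ set
\begin{align*}
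 \Phi'={}&-\sum_l\bigl[a\ip{w_l}{w_l'}+c\im(w_l-w_l')\bigr]\\
 &-\eps\sum_l\ip{w_l+w_l'}{(Bz)_l}+\frac{\eps^2}{\tau}V(z)\\
 &-\tfrac12\|Y+\eps(J-I)By\|^2 .
\end{align*}
This is an augmented energy, since $B$ and $J-I$ have nonnegative entries.
Expanding the square gives
\begin{align*}
 \Phi'={}&\sum_l\Gamma(w_l,w_l')-\eps X^\T Bx-\eps(\one^\T Y)(\one^\T By)\\
 &+\eps^2\bigl[\tau^{-1}V(z)-\tfrac12\|(J-I)By\|^2\bigr].
\end{align*}
Fix a balanced word. Near $(w_l,w_l')=(\ii t_l,\ii t_l')$ use the coordinates
$(\re w_l,\re w_l')=\eps\xi_l$ with $\xi_l\in\mathbb R^2$. Then
$X_l=\eps\one^\T\xi_l$, and $\one^\T Y=O(\eps^2)$ because the word is balanced.
Hence $\eps^{-2}\bigl(\Phi'-\sum_l\Gamma(\ii t_l,\ii t_l')\bigr)$ extends
analytically to $\eps=0$. It converges in $C^2$ on compact sets to
\begin{multline*}
 \sum_l\bigl[\tfrac12\xi_l^\T H_l\xi_l-(\one^\T\xi_l)(Bx)_l\bigr]\\
 +\tau^{-1}V(z)-\tfrac12\|(J-I)By\|^2,
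\end{multline*}
where $H_l$ is the Hessian in Lemma~\ref{lem:pair} for $(t_l,t_l')$. By that
lemma, the minimum over $\xi_l$ of the $l$-th bracket is $-(Bx)_l^2/(2\tau)$ for
each of the three states. Eliminating $\xi$ thus leaves exactly
$\Phi_\tau/\tau$.

By (E) and (P), for small $\eps$ the function $\Phi'$ has $T$ nondegenerate
minima for each balanced word. They are all distinct, because their limits on
the torus as $\eps\to0$ are distinct.

Start with no nodes and $T=1$; the first step then simply gives
$\sum_l\Gamma(w_l,w_l')$. After $L$ steps we have an augmented energy $\Phi$ on
$2Ld$ nodes with at least $T_d^L$ nondegenerate minima.

\emph{Step 2: removing the quadratic term.} Add nodes $u_1,\dots,u_d$ and, for
large $R>0$, consider the pinned energy
\[
 V(z)+R\sum_l(By)_l-\sum_l\ip{u_l}{\ii R^2+R(Bz)_l}.
\]
Eliminating $u_l$ replaces the $l$-th inner product by
\[
 |\ii R^2+R(Bz)_l|=R^2+R(By)_l+\tfrac12(Bx)_l^2+O(1/R),
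\]
where the remainder is $O(1/R)$ in $C^2$. Up to a constant, the reduced energy
converges to $\Phi$ as $R\to\infty$. Now (P) and (E) finish the proof.
\end{proof}

\subsection{From cells to networks}
Fix a cell, a value $q\in\{-1,0,1\}$, and a finite set $\mc M$ of nondegenerate
minima of $V_q$. A \emph{template} is a configuration $\bar\theta$ of
$\mc A_m^K$ with phase $2\pi qg/5$ on $\mc R_g$ and with each copy of the cell at
some point of $\mc M$.

\begin{proposition}[Templates give memories]\label{prop:assembly}
There is $r>0$, depending only on the cell and $\mc M$, with the following
property. For every $\eps>0$ and every sufficiently large $K$ there is
$\rho>0$ such that, for all $m$ and all templates $\bar\theta$,
\begin{enumerate}
\item the solution starting at $\bar\theta$ converges to a memory $\theta^*$
within $\eps$ of $\bar\theta$;
\item every phase-locked configuration within $r$ of $\bar\theta$ is
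rotationally equivalent to $\theta^*$;
\item $\theta^*$ has basin radius at least $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work with real lifts of the phases. For $v\in\mathbb R^n$, let $v_{[p]}$ be
its restriction to the $p$-th cell and $\alpha(v)$ its mean over the ring. Let
$H_p$ be the diagonal block of $\nabla^2U$ for the $p$-th cell. At $\bar\theta$
it is the Hessian of $V_q$ at a point of $\mc M$, and its entries are Lipschitz
in the maximum norm with a constant depending only on the cell. Also
$\cos(2\pi/5)>\frac14$. So there are $r>0$ and $\mu\in(0,\frac18]$, depending
only on the cell and $\mc M$, such that on the box
$\mc B=\{\theta:\|\theta-\bar\theta\|_\infty\le r\}$ we have
$H_p\succeq2\mu I$ for all $p$, and $\cos(\theta_i-\theta_j)\ge\frac14$ on all
ring edges.

\emph{Step 1: convexity.} Take $K$ so large that $(1+\nu/\mu)\eta\le\frac18$. We
show that, on $\mc B$,
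\begin{equation}\label{eq:convex}
 v^\T\nabla^2U\,v\ge\mu\|v-\alpha(v)\one\|^2\qquad\text{for all }v.
\end{equation}
By \eqref{eq:hessian} we may assume $\alpha(v)=0$. The nonzero Laplacian
eigenvalues of the ring are among $3s$ and $s(2-2\cos(2\pi l/5))$, $l=1,2$, and
so exceed $s$. The ring edges therefore contribute at least
$\frac s4\sum_{\rm ring}v_i^2$ to \eqref{eq:hessian}. The other edges contribute
$\sum_pv_{[p]}^\T H_pv_{[p]}$ plus, for each link between a ring node $i$ and a
cell node $j$,
\[
 \cos(\theta_i-\theta_j)(v_i^2-2v_iv_j)
 \ge-\Bigl(1+\frac\nu\mu\Bigr)v_i^2-\frac\mu\nu v_j^2 .
\]
A cell node has at most $\nu$ links, and a ring node has at most $\eta s$ by
\eqref{eq:load}. The total is thus at least
$\frac s8\sum_{\rm ring}v_i^2+\mu\sum_p\|v_{[p]}\|^2$, which proves
\eqref{eq:convex}. Consequently every critical point in $\mc B$ is a memory.
Since $\mc B$ is convex, any two of them differ by a multiple of $\one$.

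\emph{Step 2: trapping.} We claim that there are constants $C$ and
$\delta_0\in(0,1]$, depending only on the cell and $\mc M$, with
$C\sqrt{\delta_0}<r$ and the following property. If $\eta\le\delta\le\delta_0$
and
\begin{equation}\label{eq:start}
 \|\theta(0)-\bar\theta\|_\infty\le\delta,\qquad
 U(\theta(0))\le U(\bar\theta)+\delta m,
\end{equation}
then $e(t)=\theta(t)-\bar\theta$ satisfies $\|e(t)\|_\infty\le C\sqrt\delta$ for
all $t\ge0$. It suffices to prove this bound, for $\delta\le1$ and with some
$C\ge1$, up to the first time the solution reaches the boundary of $\mc B$.
Choosing $\delta_0$ with $C\sqrt{\delta_0}<r$ then shows that it never does.

\emph{Shape of the ring.} At $\bar\theta$ the torques from the ring edges cancel
at each ring node $i$. By the mean value theorem,
\[
 \dot e_i=\sum_jc_{ij}(t)(e_j-e_i)+f_i(t),\qquad
 c_{ij}\ge\tfrac14,\quad|f_i|\le\eta s,
\]
where $j$ runs over the ring neighbors of $i$. Let $i$ and $i'$ maximize and
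minimize $e$ over the ring, and put $\omega=e_i-e_{i'}$. Any two triples of
consecutive groups intersect. So there is a group each of whose nodes is equal
or adjacent to $i$, and also to $i'$. Keeping only the terms from this group
gives $\dot e_i-\dot e_{i'}\le-\frac s4\omega+2\eta s$. The upper right Dini
derivative of $\omega$ obeys the same bound, so
$\omega\le\max\{2\delta,8\eta\}\le8\delta$. In particular,
$|e_i-\alpha(e)|\le8\delta$ at every ring node.

\emph{Rotation of the ring.} The vector $\nabla U(\bar\theta)$ is orthogonal to
$\one$ and vanishes on the cells. Its $\ell^1$ norm is at most $\nu m$, the
number of links. Since $U$ does not increase along solutions, Taylor's formula
with \eqref{eq:convex} and \eqref{eq:start} gives
\[
 \delta m\ge U(\theta(t))-U(\bar\theta)
 \ge-8\delta\nu m+\tfrac\mu2\|e-\alpha(e)\one\|^2 .
\]
The mean of $e$ over all $n$ nodes is conserved, so its modulus is at most
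$\delta$. By the Cauchy--Schwarz inequality and $n\ge m$,
\[
 |\alpha(e)|\le\delta+\frac{\|e-\alpha(e)\one\|}{\sqrt n}
 \le\delta+\sqrt{\frac{2(1+8\nu)\delta}{\mu}} .
\]
Hence $|e_i|\le C_1\sqrt\delta$ on the ring, where
$C_1=9+\sqrt{2(1+8\nu)/\mu}$.

\emph{The cells.} We have $\dot e=-\nabla U(\bar\theta)-\bar He$, where
$\bar H=\int_0^1\nabla^2U(\bar\theta+ue)\,du$. The $p$-th diagonal block of
$\bar H$ is at least $2\mu I$, and the $p$-th cell has $\nu$ links. Therefore
\[
 \frac12\frac d{dt}\|e_{[p]}\|^2
 \le-2\mu\|e_{[p]}\|^2+\nu C_1\sqrt\delta\,\|e_{[p]}\|,
\]
and so $\|e_{[p]}\|\le\max\{\sqrt k\,\delta,\ \nu C_1\sqrt\delta/(2\mu)\}$. This
proves the claim.

A solution covered by the claim stays in the compact set $\mc B$, so its limit
points are critical points of $U$ in $\mc B$. They all have the same mean, and
hence coincide by Step~1. The solution therefore converges to a memory in
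$\mc B$.

\emph{Step 3: conclusion.} Take $K$ so large that also $\eta\le\delta_0$ and
$C\sqrt\eta\le\min\{\eps,\delta_0/2\}$. Step~2 with $\theta(0)=\bar\theta$ and
$\delta=\eta$ proves (i), and Step~1 then proves (ii). Moreover,
$\|\theta^*-\bar\theta\|_\infty\le\delta_0/2$ and $U(\theta^*)\le U(\bar\theta)$.

The total weight of $\mc A_m^K$ is at most $Wm$, where $W$ depends only on $K$
and the cell. If $\|\theta(0)-\theta^*\|_\infty<\rho$, then
$\nabla U(\theta^*)=0$ and \eqref{eq:hessian} give
$U(\theta(0))\le U(\theta^*)+2Wm\rho^2$. For
\[
 \rho=\min\bigl\{\delta_0/2,\ \sqrt{\delta_0/(2W)}\bigr\},
\]
condition \eqref{eq:start} thus holds with $\delta=\delta_0$. Step~2 and (ii)
now prove (iii).
\end{proof}

The next lemma is used to exclude further stable configurations.

\begin{lemma}[Rigidity of the ring]\label{lem:rigid}
Fix a cell and $r>0$. If $K$ is sufficiently large, the following holds for all
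$m$. For every second-order point $\theta$ of $U$ on $\mc A_m^K$ there is
$q\in\{-1,0,1\}$ such that, after a rotation, $\theta$ is within $r$ of a
configuration with phase $2\pi qg/5$ on $\mc R_g$ and with each cell at a
second-order point of $V_q$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $K\to\infty$, so that
$\eta\to0$. Write $z_i=e^{\ii\theta_i}$. For $i\in\mc R_g$ put
\[
 F_i=\frac1s\Bigl(z_i+\sum_ja_{ij}z_j\Bigr),\qquad
 S_g=\frac1s\sum_{l=g-1}^{g+1}\ \sum_{j\in\mc R_l}z_j .
\]
By \eqref{eq:load}, $|F_i-S_g|\le\eta$. Since $\theta$ is critical,
$F_i=\lambda_iz_i$ with $\lambda_i$ real. Moreover
$s\lambda_i=1+\partial_i^2U>0$, so $\lambda_i=|F_i|$.

The block of $\nabla^2U$ on $\mc R_g$ has entries
$s\lambda_i\delta_{ij}-\cos(\theta_i-\theta_j)$. We test it on the vectors
$(\cos\theta_i)$ and $(\sin\theta_i)$ and add the results:
\[
 s\sum_{i\in\mc R_g}\lambda_i\ge\sum_{i,j\in\mc R_g}\cos^2(\theta_i-\theta_j)
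 =\frac{s^2}2+\frac12\Bigl|\sum_{i\in\mc R_g}z_i^2\Bigr|^2 .
\]
Some $\lambda_i$ is therefore at least $\frac12$, and $|S_g|\ge\frac12-\eta$. It
follows that $z_i=F_i/|F_i|=S_g/|S_g|+O(\eta)$ for all $i\in\mc R_g$. After
passing to a subsequence and rotating, the phases on $\mc R_g$ converge
uniformly to an angle $\beta_g$, with $\beta_0=0$.

Put $\Delta_g=\beta_{g+1}-\beta_g$. Evaluate the gradient and the Hessian of
$U/s^2$ on a vector equal to $u_g$ on $\mc R_g$ and to zero on the cells. There
are at most $5\eta s^2$ links, so their contribution vanishes in the limit. We
find that $\sin\Delta_g$ does not depend on $g$, and that
\begin{equation}\label{eq:five}
 \sum_g\cos\Delta_g\,(u_{g+1}-u_g)^2\ge0\qquad\text{for all }u\in\mathbb R^5 .
\end{equation}
In particular, $|\cos\Delta_g|$ has a common value $\gamma$. If $\gamma=0$, the
$\Delta_g$ all equal $\pi/2$ or all equal $-\pi/2$ modulo $2\pi$, which
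contradicts $\sum_g\Delta_g\in2\pi\mathbb Z$. So $\gamma>0$. If some
$\cos\Delta_g$ were negative, choose $u$ with increment $4$ there and $-1$ at
the other four places. The sum in \eqref{eq:five} would then be at most
$-12\gamma<0$. Thus all the cosines are positive and the $\Delta_g$ coincide
modulo $2\pi$. This forces $\beta_g=2\pi qg/5$ with $q\in\{-1,0,1\}$.

Finally, the phases of each cell form a second-order point of the pinned energy
whose field $h_j$ is the sum of $z_i$ over the ring nodes linked to $j$. These
fields converge to those of $V_q$, uniformly over the cells. By compactness and
(P), the largest distance from a cell to the set of second-order points of
$V_q$ tends to zero. This contradicts the choice of the sequence.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:capacity} and~\ref{thm:basin}}
By Lemma~\ref{lem:triangle}, (D) and (P), we can choose integers
$\nu_{jg}\ge1$ for the unit triangle so that $V_1$ has exactly four
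second-order points. All four are nondegenerate minima, and there is one within
$\pi/40$ of each $(\psi,\psi,0)$, $\psi\in\Psi$. The same holds for $V_{-1}$,
because $V_{-1}(\phi)=V_1(-\phi)$ and $\Psi=-\Psi$ modulo $2\pi$.

The fields of $V_0$ are real and at least $5$. At a second-order point of
$V_0$, the number $h_j+\sum_{l\ne j}z_l$ has positive real part and is a
nonnegative multiple of $z_j$. Hence $|\phi_j|<\pi/2$ for all $j$. If the
largest $\phi_j$ were positive, the total torque on its node would be negative.
Likewise the smallest $\phi_j$ cannot be negative. So $\phi=0$ is the only
second-order point of $V_0$, and it is a nondegenerate minimum.

For each $q\in\{-1,0,1\}$ let $\mc M$ be the set of all second-order points of
$V_q$. This gives $4^m+1+4^m$ templates. Let $r$ be the smallest of the three
radii from Proposition~\ref{prop:assembly}. Fix $K$ so large that the
proposition holds with $\eps=\pi/40$ for all three values of $q$, and
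Lemma~\ref{lem:rigid} holds with this $r$.

By Proposition~\ref{prop:assembly}(i), each template gives a memory. For $q=0$
the template is the synchronized state, which is itself that memory. For
$q=\pm1$ the memories have the form stated in Theorem~\ref{thm:capacity}(ii).
They are pairwise inequivalent, since the decoding rule recovers their indices
from phase differences.

By Lemma~\ref{lem:rigid} and Proposition~\ref{prop:assembly}(ii), every
second-order point of $U$ is rotationally equivalent to one of these
$2\cdot4^m+1$ memories. Every other phase-locked configuration is therefore
unstable. Since $m=n/3-O(\sqrt n)$, Theorem~\ref{thm:capacity} follows.
Theorem~\ref{thm:basin} follows from Proposition~\ref{prop:assembly}(iii), with
the smallest of the three values of $\rho$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:weights}}
The quantity $(3^d/(d+1))^{L/((2L+1)d)}$ tends to $\sqrt3$ as $d,L\to\infty$. So
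Lemma~\ref{lem:layers} gives a pinned energy on some number $k$ of nodes with at
least $T$ nondegenerate minima, where $T^{1/k}>\beta$. By (D) and (P), there is
a cell with the same weights for which $V_1$ has a set $\mc M$ of $T$
nondegenerate minima.

Apply Proposition~\ref{prop:assembly} with $q=1$, and with $\eps$ so small that
no two points of $\mc M$ are within $4\eps$ of each other. We obtain $K$ and
$\rho$ such that each of the $T^m$ templates gives a memory with basin radius at
least $\rho$. If two of these memories differ by a rotation, their phases on
$\mc R_0$ show that its angle is at most $2\eps$. Their templates are then
within $4\eps$ of each other, and so coincide.

There are therefore at least $T^m$ such memories. Since $n=km+O(\sqrt m)$, we
have $T^m\ge\beta^n$ for all large $m$. The statements on edges and weights
follow from Definition~\ref{def:anchored}. \hfill$\square$

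\end{document}
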